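# Bounded Online Learning Can Require a Support Set Exponential in the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projectron keeps a bounded set of past examples and still satisfies a relative mistake bound on an unending noisy stream. We ask how large such a support set must be for a general hypothesis class. In batch learning, a number of examples polynomial in the VC dimension is enough. We show that online the number can be exponential. Our model stores examples whole, and the adversary knows which ones are stored, as it always does against a deterministic learner.

For decision stumps on $K$ features, whose VC dimension is $O(\log K)$, any learner that stores $s<K$ examples can be held near chance level while some stump errs on at most a fraction $s/(2K)$ of the rounds. This requires the precision of the features to be large compared with the learner's auxiliary memory. An algorithm shows that the resulting coefficient $K/s$ in the mistake bound is optimal up to a constant.

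We then construct a class of VC dimension at most $d$ and finite Littlestone dimension on which the regret per round is $\Omega(\min\{1,2^d/(d^2s)\})$, for every $s$ and every finite auxiliary memory. Finally, a projection algorithm attains regret $\varepsilon$ per round on any class of Littlestone dimension $L$, with $O(d\,\varepsilon^{-1}\log^6(L/\varepsilon))$ examples and finite auxiliary memory.

## 1 Introduction

An online learner that represents its hypothesis through past examples has a basic difficulty with noisy data. Its mistakes never stop, so it cannot keep every example on which it errs. The Projectron [Orabona et al., 2008, Idiap, 2009] resolves this difficulty for continuous kernels on compact domains. Its support set stays finite, and its mistakes are at most a constant times the loss of any competitor of bounded norm, plus an additive term. When the kernel space has finite dimension, that dimension bounds the support set. It is natural to expect a similar statement for every learnable class, with the VC dimension in place of the linear one.

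Several lines of work support this expectation. Budget algorithms for kernels were introduced by Crammer et al. [2003], and mistake bounds were obtained by Cesa-Bianchi and Gentile [2006], Dekel et al. [2008] and Liao et al. [2024]. For general classes, Floyd [1989] studied learners that store few examples of a random stream. Moran and Yehudayoff [2016] compressed realizable samples from any class of VC dimension $d$ to size $2^{O(d)}$, and Cai et al. [2026] reduced this to $\tilde O(d^2)$.

The closest lower bounds do not settle the online question. Hanneke and Shaeiri [2026] prove an exponential bound for compression schemes that must output a member of the class, whereas our learners may predict in any way. Woodruff et al. [2023] and Peng and Rubinstein [2023] show that following $K$ experts against an adaptive adversary takes $K^{\Omega(1)}$ bits. However, a single example in that problem already contains $K$ bits, and $O(\varepsilon^{-2}\log K)$ stored examples give regret $\varepsilon$ per round.

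We show that the expectation is false, already for decision stumps. The best stump on a batch of data is described by one example and a feature index. To compete online with the best stump within a constant factor, a learner with little auxiliary memory must store a number of examples proportional to the number of features. This is as many as it takes to span the whole feature space. To our knowledge, this is the first superpolynomial lower bound, in terms of the VC dimension, on the support set needed for an online learnable class.

The obstacle to such a proof is that one stored example carries information about all the features at once. We overcome it with a counter that runs on a separate time scale for each slot of the support set. However the learner replaces its examples, the counter keeps all but $s$ features ahead of everything stored, and it never leaves a bounded range.

Our contributions are (1) the lower bound for stumps; (2) an algorithm that matches it up to a constant factor; (3) an exponential lower bound that no finite auxiliary memory can circumvent; and (4) a projection algorithm for general classes, which shows that the dependence on $s$ in (3) is right up to logarithms.

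Section 2 defines the model. Section 3 introduces the counter and proves the bound for stumps, and Section 4 gives the matching algorithm. Section 5 removes the limit on auxiliary memory. Section 6 presents the projection algorithm, and Section 7 discusses what remains open.

## 2 Problem Setting and Bounded Learners

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class known to the learner. On round $t$ the learner receives $x_t\in\mathcal X$, predicts $p_t\in[0,1]$, and receives $y_t\in\{0,1\}$. We write

$$M_T=\sum_{t\le T}|p_t-y_t|,\qquad D_T(h)=\sum_{t\le T}|h(x_t)-y_t|,\qquad D_T^\star=\min_{h\in\mathcal H}D_T(h).$$

For binary predictions, $M_T$ is the number of mistakes. A *relative mistake bound with coefficient $\lambda$* is a guarantee $M_T\le\lambda D_T^\star+a$, where $a$ does not depend on $T$. The *regret* is $M_T-D_T^\star$.

Between rounds, an *$(s,b)$-learner* retains only a list of at most $s$ labeled examples, called the *support set*, and a string of $b$ auxiliary bits. After each round it selects the new support set from the old one and the current example, and it rewrites the string. Coefficients and counters are charged to $b$.

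The prediction and update rules are otherwise arbitrary. They may use unlimited computation, the round number, and a random seed. A learner is *deterministic* if it uses no seed, although its predictions may still be fractional. Counting examples separately from bits is the convention of sample compression, also used by Kane et al. [2019].

An *adversary* chooses $(x_t,y_t)$ using its own coins and knowing which past rounds are in the support set. Guarantees for randomized learners are understood in expectation against such adversaries. Against a deterministic learner, fixing the adversary's coins fixes the whole sequence. In that case our lower bounds apply to ordinary worst-case guarantees.

We use two standard facts. A class of VC dimension $d$ induces at most $\sum_{i\le d}\binom ki\le(k+1)^d$ patterns on $k$ instances (Sauer's lemma). The Littlestone dimension $L\ge d$ is the optimal deterministic mistake bound on noise-free sequences [Littlestone, 1988].

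## 3 The Rotating Counter

We first isolate the combinatorial part of the lower bound, and then apply it to stumps.

### 3.1 Definition and Derivation

Think of each of $K$ features as having a long secret string. An example reveals a prefix of each string and asks about the next symbol. The question is hard if it lies beyond every prefix in the support set. Always moving forward would exhaust the strings. The adversary must therefore return to positions that the learner has forgotten, and it must do so for only a few features at a time.

Let $S_t$ be the set of rounds stored at the start of round $t$. Call the sequence $(S_t)$ *$k$-bounded* if $S_1=\emptyset$, $S_{t+1}\subseteq S_t\cup\{t\}$ and $|S_t|\le k$ for all $t$.

**Lemma 1** *Let $K\ge2$ and $k\ge0$. There is a rule that computes a vector $v_t\in\{0,\dots,K^k-1\}^K$ from $S_1,\dots,S_t$ with the following property. For every $k$-bounded sequence and every $t$, the set of active features*

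$$A_t=\{j:\ v_t(j)>v_{t'}(j)\text{ for all }t'\in S_t\}$$

*has at least $K-k$ elements.*

**Proof** We use induction on $k$. For $k=0$ every $S_t$ is empty, and we take $v_t=0$.

For $k\ge1$, divide time into phases $0,1,2,\dots$, the first of which starts at round 1. If a phase starts at $t_0$, call $S_{t_0}$ its *base*. The next phase starts at the first $t>t_0$ with $S_t\cap S_{t_0}=\emptyset$, if there is one. The base of phase $i\ge1$ contains only rounds of phase $i-1$, because an older stored round would also belong to the previous base.

Within a phase, let $S'_t=S_t\setminus S_{t_0}$. This set consists of rounds of the current phase, and it is empty at $t_0$. At every later round of the phase some element of the base is still stored, so $|S'_t|\le k-1$. After renumbering, $(S'_t)$ is therefore $(k-1)$-bounded.

Let $v'_t$ be given by the rule for $k-1$, restarted in each phase. In phase $i$, set

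$$v_t(j)=K^{k-1}\big((i-j)\bmod K\big)+v'_t(j).$$

Rounds of $S'_t$ have the same leading digit as round $t$. By induction, $v_t$ exceeds all their vectors outside a set of at most $k-1$ features. Rounds of the base belong to phase $i-1$. Their leading digit is smaller than that of round $t$, except at the one feature $j\equiv i\pmod K$. Hence at most $k$ features are inactive. ■

The rotation is an online relative of the shifting technique of Baker [1994], used for graphs of bounded width by Dvořák and Sereni [2020]. Recursion over time scales also underlies the lower bound of Cormode and Veselý [2020] for quantile summaries.

### 3.2 Analysis

Let $\mathcal X=\{0,\dots,2^n-1\}^K$. The *decision stumps* are the hypotheses

$$h_{j,\theta}(x)=\mathbf 1[x(j)\le\theta],\qquad 1\le j\le K,\quad 0\le\theta<2^n .$$

They induce at most $K(k+1)$ patterns on $k$ instances. Their VC dimension $d$ therefore satisfies $K\ge2^d/(d+1)$, whatever the precision $n$.

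**Theorem 1** *Let $1\le s<K$, $b\ge0$ and $0<\delta<1/2$. Put*

$$r=\lceil\log_2(1+K/\delta)\rceil,\qquad m=\lceil 4b/\delta^2+2^{10}K^4/\delta^4\rceil,$$

*and assume $n\ge rmK^s$. There is an adversary such that, for every $(s,b)$-learner and every $T$,*

$$\mathbb E\,M_T\ge\Big(\frac12-\delta\Big)T,\qquad \mathbb E\,D_T^\star\le\frac{s}{2K}\,T,$$

*where $D_T^\star$ is the loss of the best stump. In particular, every relative mistake bound of such a learner has coefficient $\lambda\ge(1-2\delta)K/s$.*

**Proof** Let $B=2^r$ and $\ell=mK^s$. Numbers with $\ell$ digits in base $B$ are valid feature values. Starting from the most significant digit, divide the positions into blocks $0,\dots,K^s-1$ of length $m$. The adversary is given in Figure 1.

> **Initialize:** draw $\theta_1,\dots,\theta_K$, with all digits independent and uniform on $\{0,\dots,B-2\}$.
>
> **For** $t=1,2,\dots$
>
> 1. Compute $v_t$ and $A_t$ by Lemma 1 with $k=s$.
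> 2. Draw $y_t\in\{0,1\}$ and $i\in\{1,\dots,m\}$, uniformly and independently.
> 3. For $j\in A_t$, form $x_t(j)$ by copying the first $mv_t(j)+i$ digits of $\theta_j$, adding $1-y_t$ to the last copied digit, and padding with zeros.
> 4. For $j\notin A_t$, set $x_t(j)=0$.

Figure 1: The adversary for decision stumps.

*Loss of the best stump.* If $j\in A_t$, then $x_t(j)\le\theta_j$ exactly when $y_t=1$, so $h_{j,\theta_j}$ is correct. If $j\notin A_t$, this stump predicts 1 and errs with probability $1/2$. At most $s$ features are inactive. Thus the average of $\mathbb E D_T(h_{j,\theta_j})$ over $j$ is at most $sT/(2K)$.

*What the learner sees.* Fix $t$, and condition on the learner's seed. Let $Z$ consist of

- the auxiliary string;
- for each example in the support set, its label and the number of digits copied in each feature;
- the set $A_t$ and the values $v_t(j)$ for $j\in A_t$.

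The number of possible values of $Z$ is at most

$$2^b\big(2(\ell+1)^K+1\big)^s(\ell+1)^K\le2^b(\ell+1)^{2K^2}=:2^\beta .$$

Since $\log_2(\ell+1)\le2\sqrt m+K^2$, the choice of $m$ gives

$$\beta\le b+4K^2\sqrt m+2K^4\le\delta^2m/2. \tag{1}$$

Fix a value $z$ of $Z$. It specifies a current block $v_t(j)$ for each active feature. For $1\le i\le m$, let $U_i\in\{0,\dots,B-2\}^{A_t}$ collect the $i$-th digits of these blocks. Let $W$ collect all the other digits of $\theta=(\theta_1,\dots,\theta_K)$.

By the definition of $A_t$, no stored example involves a digit of a current block. Hence the learner's state is a function of $(z,W)$. The state and the new instance together are a function of

$$\big(z,\ W,\ i,\ U_1,\dots,U_{i-1},\ U_i+(1-y_t)\mathbf 1\big). \tag{2}$$

*The label is almost independent of (2).* We use the chain rule, as in proofs of the augmented indexing bound of Miltersen et al. [1998]. Since $\Pr(\theta\mid z)\le\Pr(\theta)/\Pr(z)$, the relative entropy of $\theta$ given $z$, with respect to its uniform prior, is at most $\ln(1/\Pr(z))$. Expand it in the order $W,U_1,\dots,U_m$ and average over $z$. This gives

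$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_i\mid Z,W,U_1,\dots,U_{i-1})\,\big\|\,\mathrm{uniform}\big)\le\beta\ln2 .$$

The pair $(i,y_t)$ is independent of $(\theta,Z)$. By Pinsker's inequality, Jensen's inequality and (1), the conditional law of $U_i$ is at expected total variation distance at most $\sqrt{\beta\ln2/(2m)}\le\delta/2$ from uniform.

The uniform law is at distance at most $K/(B-1)\le\delta$ from its translate by $\mathbf 1$. By the triangle inequality, the laws of (2) under $y_t=0$ and $y_t=1$ are at distance at most $2\delta$. Therefore

$$\mathbb E|p_t-y_t|=\tfrac12+\tfrac12\big(\mathbb E[p_t\mid y_t=0]-\mathbb E[p_t\mid y_t=1]\big)\ge\tfrac12-\delta .$$

Summing over $t$ bounds $\mathbb E M_T$, and letting $T\to\infty$ bounds $\lambda$. ■

The class in Theorem 1 is finite and does not depend on $T$. The learner thus stays near chance level forever, and no additive term can absorb the loss. For fixed $K$ and $\delta$, the auxiliary memory may grow linearly with $n$, at a sufficiently small rate. Under this condition a constant coefficient requires $\Omega(K)=\Omega(2^d/d)$ stored examples.

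## 4 A Matching Algorithm

The coefficient $K/s$ is attainable with an auxiliary memory logarithmic in $n$. We start with one feature and adapt the backtracking search of Feige et al. [1994], so that a single stored example names the position of the search.

**Lemma 2** *For $K=1$ there is a deterministic $(1,O(\log 2n))$-learner with binary predictions and $M_T\le6D_T^\star+3n+2$.*

**Proof** The learner walks on the binary tree of dyadic intervals of $\{0,\dots,2^n-1\}$, starting at the root. At a node $[u,w]$ it performs the following *step*. A guess $g$ means predicting $\mathbf 1[x\le g]$ until a mistake $(x,y)$ occurs.

1. Guess $u$. If $y=0$, move to the parent and end the step.
2. Guess $w$. If $y=1$, move to the parent and end the step.
3. Guess $\lfloor(u+w)/2\rfloor$. Move to the child containing $x$, and store $(x,y)$ in place of the old example.

If the required parent or child does not exist, the step ends without any change. Away from the root, the stored instance always lies in the current interval. The node is therefore determined by that instance and its depth.

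Fix a threshold $\theta$, and call a completed step *clean* if $\theta$ labels all of its mistakes correctly. In a clean step, a mistake on a guess $g$ gives $g<x\le\theta$ when $y=1$, and $\theta<x\le g$ when $y=0$. So a clean step moves up only if $\theta\notin[u,w]$. If it reaches the third guess, then $u<\theta<w$, and $x$ and $\theta$ lie in the same child.

Every clean step thus reduces the tree distance to the leaf $\theta$ by one. Every other step increases it by at most one, and there are at most $D_T(h_{1,\theta})$ such steps. The distance starts at $n$, so at most $n+2D_T(h_{1,\theta})$ steps are completed. Each contains at most three mistakes, and an unfinished step contains at most two. ■

We now cycle through groups of features, as Woodruff et al. [2023] do with pools of experts.

**Theorem 2** *Let $1\le s\le K$ and $R=5(3n+2+\lceil\log_2s\rceil)$. There is a deterministic $(s,O(s\log(2nK)))$-learner for stumps with*

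$$M_T\le\lceil K/s\rceil\,(30D_T^\star+R).$$

**Proof** Split the features into $G=\lceil K/s\rceil$ groups of size at most $s$, and visit the groups cyclically. On each visit, start a fresh copy of the learner of Lemma 2 for every feature in the group. Predict by Weighted Majority [Littlestone and Warmuth, 1994], with unit initial weights.

Only when the vote errs, pass the example to the copies and halve the weights of those that erred. End the visit after $R$ mistakes. All counters are then at most $R$, which gives the memory bound.

Each mistake multiplies the total weight by at most $3/4$. Consider a completed visit, and a stump on a feature of that group with loss $D$ during the visit. By Lemma 2 and $1/\log_2(4/3)<2.5$,

$$R\le2.5\,(6D+3n+2+\log_2s)\le15D+R/2 .$$

So $D\ge R/30$. If the group of the best stump has had $k$ completed visits, then $k\le30D_T^\star/R$ and $M_T\le GR(k+1)$. ■

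Together the two theorems determine the trade-off. Fix $s<K$ and let $n\to\infty$, with $b/\log n\to\infty$ and $b/n\to0$. The best coefficient of an $(s,b)$-learner for stumps then lies between $(1-o(1))K/s$ and $60K/s$.

## 5 Extension to Arbitrary Auxiliary Memory

A learner with enough auxiliary bits could write the thresholds down. We now give one class on which no finite number of bits helps, even a number chosen in view of the horizon.

**Theorem 3** *Let $d\ge7$ and $K=\lfloor2^d/(d+1)^2\rfloor$. There is a countable class of VC dimension at most $d$ and Littlestone dimension at most $3K^{K+1}$ such that, for all $s,b,T$ and every $(s,b)$-learner:*

*(a) if $s<K$, some adversary gives $\mathbb E M_T\ge T/2-1$ and $\mathbb E D_T^\star\le sT/(2K)$;*

*(b) for every $s$, some adversary gives*

$$\mathbb E[M_T-D_T^\star]\ge\frac{K}{8s+4K}\,T-1 .$$

**Proof** *The class.* Let $\Lambda=K^K$. For a prime $q$, a *key sequence* is $\kappa=(\kappa_1,\dots,\kappa_\Lambda)\in(\mathbb F_q^2)^\Lambda$. A *query* is either a blank or a triple $(u,a,c)$, where $u\in(\mathbb F_q^2)^v$ for some $0\le v<\Lambda$, and $a,c\in\mathbb F_q$.

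The sequence $\kappa$ *accepts* $(u,a,c)$ if $u=(\kappa_1,\dots,\kappa_v)$ and the point $\kappa_{v+1}=(\alpha,\beta)$ lies on the line $\beta=a\alpha+c$. It never accepts a blank.

An instance consists of a tag $(q,\rho)$, with $q$ prime and $\rho\in\mathbb N$, and $K$ queries over $\mathbb F_q$. The hypothesis $h_{q,\rho,j,\kappa}$ outputs 1 exactly when the tag is $(q,\rho)$ and $\kappa$ accepts the $j$-th query.

*VC dimension.* Key sequences cannot shatter three queries. Indeed, suppose one sequence accepts all three. If two of their prefixes have different lengths, any sequence accepting the longer query also accepts the shorter. Otherwise the queries have the same prefix and three distinct lines through one point, and accepting two forces accepting the third.

Now take $d+1$ instances that some hypothesis labels all 1. They share a tag. By Sauer's lemma, each $j$ contributes at most $(d+1)^2$ patterns on them, and other tags contribute only the zero pattern. The total is at most $2^d+1<2^{d+1}$, so they are not shattered.

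*Littlestone dimension.* Suppose the tag and $j$ are known. Maintain a known prefix $u$ of $\kappa$ and at most one known line through the next key, and predict 1 only when these force it. A mistake supplies a longer prefix, a first line, or a second line that determines the next key. It increases the sum of $2|u|$ and the number of known lines, so there are at most $2\Lambda$ mistakes.

In general, predict 0 until a mistake reveals the tag. Then try the indices $j$ in turn, abandoning each after $2\Lambda+1$ mistakes. This makes at most $1+K(2\Lambda+1)\le3K^{K+1}$ mistakes.

*The adversary.* Choose integers $0\le k<K$ and $P$ with $P(k+1)>s$, and a prime $q$ specified below. Draw independent uniform key sequences $\kappa^{\rho,j}$ for $1\le\rho\le P$ and $1\le j\le K$.

On each round, pick the first $\rho\le P$ whose tag occurs at most $k$ times in the support set. Restricted to the rounds with this tag, the support sets form a $k$-bounded sequence. A separate copy of Lemma 1 for each tag therefore supplies a vector $v$ and an active set $A$ with $|A|\ge K-k$.

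Draw $y\in\{0,1\}$ and $a\in\mathbb F_q$ uniformly and independently. For $j\in A$, write $(\alpha_j,\beta_j)=\kappa^{\rho,j}_{v(j)+1}$. The $j$-th query consists of the first $v(j)$ keys of $\kappa^{\rho,j}$, the slope $a$, and the intercept

$$c_j=\beta_j-a\alpha_j+1-y .$$

The other queries are blank, and the label is $y$.

Among the $PK$ hypotheses $h_{q,\rho,j,\kappa^{\rho,j}}$, those with the chosen tag and $j\in A$ are correct. The rest output 0 and err with probability $1/2$. Hence

$$\mathbb E D_T^\star\le\frac T2\Big(1-\frac{K-k}{PK}\Big). \tag{3}$$

*Loss of the learner.* Fix a round. Condition on the seed and on all earlier slopes and labels, which are independent of the keys. Let $Z$ consist of

- the auxiliary string;
- the round number and the triple $(\rho,v,A)$ of each stored example;
- the current triple $(\rho,v,A)$.

The number of values of $Z$ is bounded by some $C$ that does not depend on $q$. Choose $q\ge(CT)^2$.

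Fix a value $z$. Let $(\alpha,\beta)\in\mathbb F_q^A\times\mathbb F_q^A$ be the current keys that it specifies, and let $W$ be all the other keys. By the definition of $A$, the state is a function of $(z,W)$. The prediction is thus a function of $(z,W,a,c)$.

For a fixed value $w$ of $W$, define

$$\nu(\alpha,\beta)=\Pr(Z=z,\ \alpha,\ \beta\mid W=w)\le q^{-2|A|},$$

and let $\nu_a$ be the image of this measure under $(\alpha,\beta)\mapsto\beta-a\alpha$. The Fourier transforms satisfy $\hat\nu_a(\xi)=\hat\nu(-a\xi,\xi)$. For $\xi\ne0$, distinct slopes give distinct frequencies. Parseval's identity then yields

$$\mathbb E_a\sum_{\xi\ne0}|\hat\nu_a(\xi)|^2\le\frac1q\,q^{2|A|}\sum_{\alpha,\beta}\nu(\alpha,\beta)^2\le\frac1q .$$

By Cauchy–Schwarz, the expected $\ell_1$ distance from $\nu_a$ to the uniform measure of the same mass is at most $q^{-1/2}$. That measure is translation invariant. Averaging over $w$ and summing over $z$, the laws of $(Z,W,a,c)$ under $y=0$ and $y=1$ are at total variation distance at most $Cq^{-1/2}\le1/T$. As in Theorem 1, it follows that $\mathbb E M_T\ge T/2-1$.

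For (a), take $k=s$ and $P=1$ in (3). For (b), take $k=\lfloor K/2\rfloor$ and $P=\lfloor s/(k+1)\rfloor+1\le1+2s/K$. The expected regret is then at least $T/(4P)-1$. ■

## 6 Bounding Other Online Learners by Projection

The idea behind the Projectron extends to classes with no linear structure. When examples leave the support set, their cumulative loss can be projected onto the functions of $h$ that depend only on its values on the remaining examples.

We combine this projection with merge-and-reduce summaries [Bagchi et al., 2007] and with prediction by the minimax value of the game [Rakhlin et al., 2012]. The proof is in the appendix.

**Theorem 4** *Let $\mathcal H$ have VC dimension $d\ge1$ and Littlestone dimension $L<\infty$, and let $0<\varepsilon\le1/2$. There is a deterministic $(s,b)$-learner with*

$$s=O\Big(\frac d\varepsilon\log^6\frac L\varepsilon\Big),$$

*and with $b$ finite and depending only on $d$, $L$ and $\varepsilon$, such that on every sequence*

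$$M_T\le D_T^\star+\varepsilon T+O\Big(\frac L{\varepsilon^2}\log\frac L\varepsilon\Big).$$

For a fixed class, the long-run regret per round is thus $O(s^{-1}\log^6s)$. By Theorem 3(b), the rate $1/s$ cannot be improved in general. Theorem 4 also shows that any class with the property in Theorem 3(b) must have Littlestone dimension doubly exponential in $d$.

## 7 Discussion

The support set needed for a relative mistake bound is not bounded by any polynomial in the VC dimension. For stumps of high precision and limited auxiliary memory, the product of the support size $s<K$ and the best coefficient is $\Theta(K)$. The final hypothesis needs only one example, so the cost comes entirely from maintaining the support set online.

The lower bounds have three restrictions. They concern noisy streams, although the noise rate may be exponentially small in the VC dimension. They treat examples as indivisible, as support sets and replay buffers do, and so they do not apply to a learner that may assemble new instances from parts of old ones. For randomized learners, they let the adversary see which rounds are stored.

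We have not proved a general upper bound that is independent of the Littlestone dimension. Whether $2^{O(d)}$ stored examples always suffice for a relative mistake bound on classes of finite Littlestone dimension is left open.

## Appendix

**Proof of Theorem 4** With unrestricted memory, regret $\sqrt{2LN\ln(eN)}$ is attainable on all sequences of $N$ rounds [Ben-David et al., 2009; Shalev-Shwartz and Ben-David, 2014, Theorem 21.10]. Choose $N=2^J=O(L\varepsilon^{-2}\log(L/\varepsilon))$ so that this is at most $\varepsilon N/2$. Our learner restarts every $N$ rounds. It suffices to prove regret $\varepsilon N$ on each completed epoch, since the unfinished one costs at most $N$.

*Prediction.* Write $e_{x,y}(h)=|h(x)-y|$. For bounded $F:\mathcal H\to\mathbb R$, define

$$\Phi_0(F)=-\inf_hF(h),\qquad \Phi_k(F)=\sup_x\min_{p\in[0,1]}\max_y\big[\,|p-y|+\Phi_{k-1}(F+e_{x,y})\big].$$

The value $\Phi_N(0)$ is the minimax regret, so it is at most $\varepsilon N/2$. By induction, each $\Phi_k$ is 1-Lipschitz in the supremum norm.

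The learner maintains an approximation $\hat F$ of the cumulative loss in the epoch. With $k$ rounds left, it plays the minimizing $p$ in the definition of $\Phi_k(\hat F)$ for the current instance. It then adds $e_{x_t,y_t}$ to $\hat F$ and performs the projections described below.

Let $E$ be the sum of the supremum norms of the changes caused by projections. These raise the potential by at most $E$ in total, and the final $\hat F$ is within $E$ of the true loss. Telescoping shows that the regret of the epoch is at most

$$\varepsilon N/2+2E. \tag{4}$$

*Blocks.* Choose an integer $w=O(dJ^5/\varepsilon)$ such that $w\ge16\Gamma J^4/\varepsilon$, where $\Gamma=1+2d\ln(2w+1)$. A block of level $j$ represents $2^jw$ rounds. It holds a list $Y$ of $w$ of their examples and an integer table $G$ indexed by the patterns of $\mathcal H$ on $Y$.

New examples enter a buffer. When the buffer has $w$ examples, it becomes a block of level 0 with the exact loss table. Two blocks of the same level are merged at once. The function $\hat F(h)$ is the sum of the entries $G(h|_Y)$ over the blocks, plus the exact loss on the buffer.

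Levels do not exceed $J$, so at most $(J+2)w$ examples are retained. Each table has at most $(w+1)^d$ entries, all in $\{0,\dots,N\}$.

*Merging the lists.* Let $\Delta_Y(h,h')$ count the disagreements of $h$ and $h'$ on $Y$. To merge $Y_1$ and $Y_2$, pair their $2w$ entries and form $Y$ by keeping a random entry of each pair.

For fixed $h,h'$, put $u=\Delta_{Y_1}+\Delta_{Y_2}$. Then $u-2\Delta_Y$ is a sum of at most $u$ independent signs. By Hoeffding's inequality, it exceeds $\sqrt{2u\Gamma}$ with probability at most $e^{-\Gamma}$. There are fewer than $e^\Gamma$ pairs of patterns, so some $Y$ works for all $h,h'$. The learner takes the first such $Y$.

Since $\sqrt{2u\Gamma}\le u/(J+1)+J\Gamma$, we obtain

$$\Delta_{Y_1}+\Delta_{Y_2}\le(1+1/J)(2\Delta_Y+J\Gamma).$$

By induction on $j$, the number of disagreements on all the rounds represented by a block of level $j$ is at most

$$(1+1/J)^j\,2^j\,(\Delta_Y+jJ\Gamma/2).$$

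In particular, hypotheses that agree on $Y$ disagree on at most a fraction $\eta=2\Gamma J^2/w$ of those rounds.

*Projecting the tables.* For each pattern $\pi$ on $Y$, fix a hypothesis $h_\pi$ with that pattern, and set

$$G(\pi)=G_1(h_\pi|_{Y_1})+G_2(h_\pi|_{Y_2}).$$

Replacing $h$ by $h_\pi$ changes its true loss by at most $\eta$ per represented round. By induction, a table of level $j$ has error at most $j\eta$ per represented round. A merge therefore changes $\hat F$ by at most $2J\eta$ per represented round.

Each round takes part in at most $J$ merges, so

$$E\le2J^2\eta N=4\Gamma J^4N/w\le\varepsilon N/4 .$$

Substituting in (4) completes the proof. ■
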